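# Optimal Decomposed Quadratization: Square-Root-Size QUBO Formulation for Learning Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of binary variables limits which quadratic unconstrained binary optimization (QUBO) problems fit on an annealing machine. Consider score-based Bayesian network structure learning with $n$ vertices and $\lambda_i$ nonempty candidate parent sets at vertex $i$. Shikuri's decomposed quadratization spends between $\sqrt{\lambda_i}$ and $\lambda_i$ variables on the sets of that vertex, depending on how they overlap, and up to order $n^2$ variables on acyclicity. We show that no overlap is needed to reach the square root. For every fixed bound on the parent set size and every $\varepsilon>0$, each instance has an exact formulation with $O(\sum_i\sqrt{\lambda_i}+n^{1+\varepsilon})$ variables. Conversely, for every family of candidate parent sets and almost all scores, any decomposed quadratization needs $\Omega(\sum_i\sqrt{\lambda_i})$ variables. For the BDeu score with at most $m$ parents, the worst-case optimum is $\Theta(n^{1+m/2})$. With three parents, the count falls from order $n^3$ to $n^{5/2}$ when all sets are candidates, and to $n^2$ on some sparse families.

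## 1 Introduction

A Bayesian network factors a joint distribution along a directed acyclic graph (DAG). Score-based structure learning asks for a DAG that maximizes a sum of local scores, and it is NP-hard (Chickering 1996). Solvers usually begin by discarding each parent set that scores no better than one of its subsets (de Campos and Ji 2011). The remaining sets are called candidates.

One way to attack this problem is to write it as a QUBO and pass it to an annealing machine. O'Gorman et al. (2015) did so with a variable for each possible edge, a variable for the order of each pair of vertices, and auxiliary variables for the higher-degree terms. Shikuri (2025) reduced the count through decomposed quadratization, in which the edges are decoded from the variables instead of being stored. That formulation writes every candidate as a union of two subsets and gives each subset a variable. Such families of subsets are the pairwise covers of Anthony et al. (2017), who used them for general pseudo-Boolean functions and proved lower bounds by counting dimensions.

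Two questions remain. First, a pairwise cover can be as large as the family it covers, and it is unclear whether this cost is necessary. Second, counting coefficients gives a lower bound of order only $\sqrt{\sum_i\lambda_i}$. This can be a factor $\sqrt n$ below the cost of even a perfect cover.

In this paper we answer both questions. Let $m$ be the maximum parent set size and put $\Lambda=\sum_i\sqrt{\lambda_i}$.

- For fixed $m$ and $\varepsilon>0$, we construct an exact QUBO with $O(\Lambda+n^{1+\varepsilon})$ variables. The construction takes polynomial time and assumes nothing about the candidates.
- For almost all scores, every decomposed quadratization has at least $2\Lambda/(5\sqrt m)$ variables, whatever its decoder. A similar bound holds for score-equivalent scores, including BDeu scores computed from data.

Hence, for fixed $m$ and almost all scores, the optimum is $\Theta(\Lambda)$ for every candidate family with $\Lambda\ge n^{1+\varepsilon}$.

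Several ingredients have precedents. Splitting a table into rows and columns underlies the $O(2^{I/2})$ bound of Anthony et al. (2017) for functions of $I$ variables. Storing logarithmically many table bits in one weight goes back to the threshold circuits of Lupanov (1973). Friedl et al. (2026) encode networks that sort or route records as QUBOs, and we apply this technique to acyclicity. Counting products of low-degree polynomials is the lower bound method of Shoup and Smolensky (1997) and of Radhakrishnan, Sen, and Venkatesh (2002). The new ingredients are a quadratic penalty for table lookup (Lemma 3.1) and a direct sum inequality that adds the costs of tables of arbitrarily different sizes (Lemma 3.5).

## 2 Preliminary

Appendix A lists the main symbols. Polynomials are evaluated on binary inputs, and "quadratic" means of degree at most two.

### 2.1 Bayesian Network Structure Learning

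The vertices are $X_1,\dots,X_n$, and $1\le m<n$. Vertex $X_i$ has a local score $\log S_i(W)$ for each set $W$ of at most $m$ other vertices. Such a set is a *candidate* if it scores strictly higher than all its proper subsets. The empty set is always a candidate. Let $\mathcal F_i$ be the family of nonempty candidates of $X_i$, and let $\lambda_i=|\mathcal F_i|$. The *gain* of $W$ is
$$\sigma_i(W)\equiv\log S_i(W)-\log S_i(\emptyset).$$
Gains of candidates are nonnegative. Let $\delta_0$ be the largest of them.

Let $\mathcal D$ be the set of DAGs whose parent sets $\Pi_1,\dots,\Pi_n$ are all candidates. Structure learning is the minimization of
$$f_{\mathrm{BN}}(\mathcal G)\equiv-\sum_{1\le i\le n}\sigma_i(\Pi_i)\qquad\text{over }\mathcal G\in\mathcal D .$$

### 2.2 QUBO Formulation

We use Shikuri's definition, with the set of feasible states made explicit.

**Definition 2.1.** Let $f$ be a real function on a finite set $\mathcal P$. A *decomposed quadratization* of $f$ with $J$ variables consists of a surjective decoder $g_1:\{0,1\}^J\to\mathcal P$ and a quadratic polynomial $g_2$ such that
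$$f(\boldsymbol p)=\min_{\boldsymbol q:\;g_1(\boldsymbol q)=\boldsymbol p}g_2(\boldsymbol q)\qquad\text{for all }\boldsymbol p\in\mathcal P .$$

Ordinary quadratization is the case in which $g_1$ is a coordinate projection. Our lower bounds use only one consequence of the definition, namely that $g_2$ attains every value of $f$.

A *penalty* for $\mathcal P\subseteq\{0,1\}^L$ is a nonnegative quadratic polynomial $P(\boldsymbol p,\boldsymbol q)$ with integer coefficients such that $\min_{\boldsymbol q}P(\boldsymbol p,\boldsymbol q)=0$ exactly when $\boldsymbol p\in\mathcal P$. The variables $\boldsymbol q$ are *auxiliary*.

### 2.3 QUBO Formulation for Structure Learning

Shikuri (2025) chooses $\mu_i$ nonempty *candidate parent subsets* for $X_i$, so that every member of $\mathcal F_i$ is the union of at most two of them. The resulting QUBO is proved to find an optimal network with
$$\sum_{1\le i\le n}(\mu_i+1)+|\mathcal E| \tag{1}$$
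variables, where $\mathcal E$ is the set of vertex pairs that receive an ordering variable. We have $\lambda_i\le\mu_i(\mu_i+1)/2\le\mu_i^2$, so (1) is always at least $\Lambda$. This QUBO attains every value of $f_{\mathrm{BN}}$, so our lower bounds apply to it.

We write $J^*$ for the least number of variables in a decomposed quadratization of $f_{\mathrm{BN}}$.

## 3 Decomposed Quadratization

Shikuri's general theorem builds a decomposed quadratization from a pairwise cover that satisfies a further closure assumption. Here we treat a function as a table of feasible states and use neither assumption.

Place the states in a grid, and select a row and a column with unit vectors $\boldsymbol x$ and $\boldsymbol y$. The value of the selected state is then quadratic in $(\boldsymbol x,\boldsymbol y)$. The difficulty is to make the state itself available to other constraints. Its digits are also quadratic in $(\boldsymbol x,\boldsymbol y)$, so a squared equality constraint would have degree four. The next lemma avoids this.

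Let $T\in\{0,\dots,K-1\}^{A\times B}$. Take $\boldsymbol x\in\{0,1\}^A$, $\boldsymbol y,\boldsymbol z\in\{0,1\}^B$, and $\boldsymbol v=(v_0,\dots,v_{K-1})\in\{0,1\}^K$. With the linear forms $e_j\equiv\sum_aT_{aj}x_a-\sum_c c\,v_c$, define the quadratic polynomial
$$\Phi_T\equiv\sum_{j}e_j(2z_j+y_j)+2\sum_{a,c}\Bigl(\sum_j\max\{0,c-T_{aj}\}\Bigr)x_av_c+2K\sum_jy_jz_j .$$

**Lemma 3.1.** If $\boldsymbol x,\boldsymbol y,\boldsymbol v$ are the unit vectors at positions $a,b,c$, then
$$\min_{\boldsymbol z}\Phi_T=|T_{ab}-c| .$$

*Proof.* See Appendix B.1.

Each $z_j$ compares one entry of row $a$ with the guess $c$. The minimum total cost of these comparisons depends only on $(a,c)$, so a quadratic term can cancel it. Applying the lemma to each digit of a state gives the following theorem.

**Theorem 3.2.** Let $\mathcal P\subseteq\{0,1\}^L$ have $\lambda+1$ elements, and let $f:\mathcal P\to[0,\infty)$. Choose an integer $1\le k\le L$ and put $\theta=\lceil L/k\rceil$. There are a penalty $P(\boldsymbol p,\boldsymbol q)$ for $\mathcal P$ and a nonnegative quadratic polynomial $F(\boldsymbol q)$ such that $F(\boldsymbol q)=f(\boldsymbol p)$ whenever $P(\boldsymbol p,\boldsymbol q)=0$. The number of auxiliary variables is at most
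$$2\sqrt{(\theta+1)(\lambda+1)}+\theta(2^k+1)+2 .$$

*Proof.* See Appendix B.2.

For $\delta>\max f$, the polynomial $F+\delta P$ gives a decomposed quadratization of $f$. A state is decoded as $\boldsymbol p$ if $P=0$, and as a fixed element of $\mathcal P$ otherwise. Since $\boldsymbol p$ is kept, several tables can share variables, and further constraints can be placed on them.

We turn to lower bounds. Call a finite family of real numbers *generic* if it is linearly independent over $\mathbb Q$. The nongeneric families form a countable union of hyperplanes, which has measure zero. For generic values, one quadratic polynomial yields many others.

**Lemma 3.3.** Let $\gamma_1,\dots,\gamma_r$ be generic, and let $g$ be a quadratic polynomial. There are quadratic polynomials $Q_1,\dots,Q_r$ with the following property. If $\boldsymbol q$ is binary and $g(\boldsymbol q)=\sum_sc_s\gamma_s$ with all $c_s\in\mathbb Q$, then $Q_s(\boldsymbol q)=c_s$ for all $s$.

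*Proof.* See Appendix B.3.

**Definition 3.4.** Every nonempty $Y\subseteq\{0,1\}^J$ *splits along* the empty sequence. It *splits along* $(\nu_1,\dots,\nu_r)$ if it has a partition into nonempty sets $Y_0,\dots,Y_{\nu_1}$ such that

- for each $a\ge1$, the indicator of $Y_a$ agrees on $Y$ with a quadratic polynomial, and
- for each $a\ge0$, the set $Y_a$ splits along $(\nu_2,\dots,\nu_r)$.

**Lemma 3.5.** If a subset of $\{0,1\}^J$ splits along $(\nu_1,\dots,\nu_r)$ with $\nu_1\ge\dots\ge\nu_r\ge1$, then $J\ge\frac45\sum_s\sqrt{\nu_s}$.

*Proof.* See Appendix B.4.

**Theorem 3.6.** For $1\le i\le n$, let $f_i:\{0,\dots,\lambda_i\}\to\mathbb R$. Suppose that the differences $f_i(j)-f_i(0)$, over all $i$ and all $j\ge1$, are generic. If a quadratic polynomial in $J$ binary variables attains every value of $f_1(j_1)+\dots+f_n(j_n)$, then
$$J\ge\frac45\sum_{1\le i\le n}\sqrt{\lambda_i}.$$

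*Proof.* See Appendix B.5.

Separate grids represent this sum with $2\sum_i\lceil\sqrt{\lambda_i+1}\,\rceil$ variables, where constant tables are omitted. Thus sharing variables between independent generic tables saves at most a constant factor.

## 4 Efficient QUBO for Structure Learning

Put $\ell=\lceil\log_2(n+1)\rceil$. We write a parent set of $X_i$ as a list $\boldsymbol w_i=(w_{i1},\dots,w_{im})$ of $\ell$-bit integers. The list holds the indices of the parents in increasing order, followed by zeros. Acyclicity can be checked on these lists without a variable for each pair of vertices.

**Lemma 4.1.** There is a penalty $C$ on $\boldsymbol w_1,\dots,\boldsymbol w_n$ with $O(mn\log^2n)$ auxiliary variables and the following property. For lists that encode parent sets, the minimum of $C$ over its auxiliary variables is zero if and only if the encoded graph is acyclic.

*Proof.* See Appendix B.6.

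For each $i$, apply Theorem 3.2 with $L=m\ell$ to the lists of the $\lambda_i+1$ candidates of $X_i$, with values $\delta_0-\sigma_i(W)\ge0$. Call the resulting polynomials $P_i$ and $F_i$. All auxiliary variables are distinct. The objective function is
$$H\equiv\sum_{1\le i\le n}(F_i-\delta_0)+\delta\Bigl(C+\sum_{1\le i\le n}P_i\Bigr).$$
The decoder $D$ returns the graph given by the lists when $C+\sum_iP_i=0$, and the empty graph otherwise.

**Theorem 4.2.** Let $1\le k\le m\ell$, $\theta=\lceil m\ell/k\rceil$, and $\delta>n\delta_0$. Then $(D,H)$ is a decomposed quadratization of $f_{\mathrm{BN}}$. Every minimizer of $H$ has zero penalty and encodes an optimal network. The number of variables is at most
$$2\sqrt{\theta+1}\sum_{1\le i\le n}\sqrt{\lambda_i+1}+O\bigl(n\theta2^k+mn\log^2n\bigr),$$
with an absolute implied constant. The construction takes time polynomial in $n$, $2^k$, and $\sum_i\lambda_i$.

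*Proof.* See Appendix B.7.

Theorem 3.6 does not directly give a converse, for two reasons. Acyclicity couples the choices of different vertices. In addition, common scores such as BDeu are *score equivalent*, in the sense that
$$\log S_i(W)=h(W\cup\{X_i\})-h(W)\qquad(|W|\le m) \tag{2}$$
for a set function $h$, which we normalize by $h(\emptyset)=0$. This creates linear relations among the gains. The next theorem handles both issues.

**Theorem 4.3.** Fix any families of candidates. Suppose that a quadratic polynomial in $J$ binary variables attains every value of $f_{\mathrm{BN}}$ on $\mathcal D$.

(a) If the gains $\sigma_i(W)$, for $1\le i\le n$ and $W\in\mathcal F_i$, are generic, then
$$J\ge\frac{2\Lambda}{5\sqrt m}.$$

(b) If (2) holds and the numbers $h(V)$ with $1\le|V|\le m+1$ are generic, then
$$J\ge\frac{\Lambda}{4(m+1)}.$$

*Proof.* See Appendix B.8.

The two theorems combine into our main result.

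**Theorem 4.4.** For every instance and every $0<\varepsilon\le1$,
$$J^*=O\Bigl(\sqrt{m/\varepsilon}\;\Lambda+\frac m\varepsilon\,n^{1+\varepsilon}+mn\log^2n\Bigr)\quad\text{and}\quad J^*=O\bigl(\sqrt{m\log n}\;\Lambda+mn\log^2n\bigr).$$
In particular, fix $m$ and $\varepsilon$. If $\Lambda\ge n^{1+\varepsilon}$ and the hypothesis of (a) or (b) in Theorem 4.3 holds, then
$$J^*=\Theta\Bigl(\sum_{1\le i\le n}\sqrt{\lambda_i}\Bigr).$$

*Proof.* See Appendix B.9.

The hypothesis of (b) is met by scores computed from data.

**Proposition 4.5.** Consider $n$ binary random variables and the BDeu score with equivalent sample size $1$. For Lebesgue-almost every distribution on $\{0,1\}^n$, the following holds almost surely for all sufficiently large i.i.d. samples. Every set of at most $m$ other vertices is a candidate of each vertex, and the hypothesis of Theorem 4.3(b) holds. Consequently $J^*=\Theta(n^{1+m/2})$ for fixed $m$.

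*Proof.* See Appendix B.10.

## 5 Comparison of Formulations

We compare the numbers of variables analytically. No experiments were run.

**Settings.** Fix $m$, put $c=\lceil m/2\rceil$, and let $n$ grow. In the *complete* family, all sets of at most $m$ other vertices are candidates. In a *packing* family, the nonempty candidates of a vertex have exactly $m$ elements, and any two of them share fewer than $c$ elements.

**Baselines.** We compare with (1) for the best possible choice of candidate parent subsets. The following proposition bounds the size of every pairwise cover, so it also applies to other formulations that spend a variable on each member of such a cover.

**Proposition 5.1.** The complete family requires $\mu_i=\Omega(n^c)$. Every packing family requires $\mu_i\ge\lambda_i$, and there are instances with generic gains whose candidates form a packing family with $\lambda_i=\Theta(n^c)$ for all $i$.

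*Proof.* See Appendix B.11.

**Evaluation.** The last column below is achieved by Theorem 4.2 for all scores. It is optimal under either hypothesis of Theorem 4.3.

| Candidates | $\lambda_i$ | Candidate parent subsets | This paper |
|---|---|---|---|
| complete | $\Theta(n^m)$ | $\Omega(n^{1+c})$ | $\Theta(n^{1+m/2})$ |
| packing | $\Theta(n^c)$ | $\Omega(n^{1+c})$ | $\Theta(n^{1+c/2})$ |
| complete, $m=3$ | $\Theta(n^3)$ | $\Omega(n^3)$ | $\Theta(n^{5/2})$ |
| packing, $m=3$ or $4$ | $\Theta(n^2)$ | $\Omega(n^3)$ | $\Theta(n^2)$ |

On the complete family, the saving is a factor of order $\sqrt n$ for odd $m$. For even $m$, the lower bound shows that the cover by all sets of at most $m/2$ vertices already has optimal order. On packing families, the cost per vertex drops from $\lambda_i$ to order $\sqrt{\lambda_i}$. Since (1) is at least $\Lambda$, our count never exceeds a constant multiple of (1) by more than $O(n^{1+\varepsilon})$.

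## 6 Conclusion

We determined, up to a constant factor, the size of a smallest decomposed quadratization for structure learning with bounded parent sets, generic scores, and $\Lambda\ge n^{1+\varepsilon}$. The answer is $\sum_i\sqrt{\lambda_i}$, regardless of how the candidates overlap.

**Limitations.** The gains are asymptotic, and we claim no saving on the benchmarks of Shikuri (2025). The lookup penalties have dense couplings and polynomially large integer coefficients. The lower bounds concern formulations that reproduce the score of every feasible network exactly, so they say nothing about rounded scores. Finally, Theorem 3.2 counts feasible states rather than monomials. A pairwise cover can still be smaller for a sparse polynomial on the whole cube.

**Future Works.** A gap remains when $m$ grows or when $\Lambda=n^{1+o(1)}$. It is also open whether acyclicity can be enforced with $O(n)$ variables when $m$ and all $\lambda_i$ are bounded.

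## Appendix A Notations

| Notation | Description |
|---|---|
| $n$, $m$ | number of vertices, maximum parent set size |
| $\mathcal F_i$, $\lambda_i$ | nonempty candidates of $X_i$, and their number |
| $\Lambda$ | $\sum_i\sqrt{\lambda_i}$ |
| $\sigma_i$, $\delta_0$ | gain over the empty parent set, largest gain |
| $\mathcal D$, $f_{\mathrm{BN}}$ | DAGs built from candidates, and the objective on them |
| $J^*$ | least number of variables in a decomposed quadratization of $f_{\mathrm{BN}}$ |
| $\mu_i$ | number of candidate parent subsets of $X_i$ |
| $\ell$, $k$, $\theta$ | bits per vertex index, bits per digit, digits per state |

## Appendix B Proof

### B.1 Proof of Lemma 3.1

At the given unit vectors, $e_j=T_{aj}-c$ and $\Phi_T=\sum_j\phi_j(z_j)$, where
$$\phi_j(z)=2e_jz+2\max\{0,-e_j\}\quad(j\ne b),\qquad \phi_b(z)=|e_b|+2(e_b+K)z .$$
The second formula uses $e_b+2\max\{0,-e_b\}=|e_b|$. For $j\ne b$, the minimum of $\phi_j$ over $\{0,1\}$ is $0$. Since $e_b>-K$, the minimum of $\phi_b$ is $|e_b|$. ∎

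### B.2 Proof of Theorem 3.2

Put
$$K=2^k,\qquad B=\Bigl\lceil\sqrt{(\lambda+1)/(\theta+1)}\Bigr\rceil,\qquad A=\lceil(\lambda+1)/B\rceil .$$
Fill an $A\times B$ grid with states $\boldsymbol p_{ab}\in\mathcal P$ so that every state occurs at least once. Cut the $L$ coordinates into $\theta$ blocks of at most $k$ bits. Let $d_s(\boldsymbol p)$ be the integer written in block $s$, which is a linear form in $\boldsymbol p$. Define the tables $T^s_{ab}=d_s(\boldsymbol p_{ab})$.

The auxiliary variables are $\boldsymbol x$, $\boldsymbol y$, and a pair $(\boldsymbol v_s,\boldsymbol z_s)$ for each block. Set
$$P_0=\Bigl(1-\sum_ax_a\Bigr)^2+\Bigl(1-\sum_by_b\Bigr)^2+\sum_s\Bigl(1-\sum_cv_{sc}\Bigr)^2,$$
$$\Phi=\sum_s\Phi_{T^s}(\boldsymbol x,\boldsymbol y,\boldsymbol v_s,\boldsymbol z_s),$$
$$P=\kappa P_0+\Phi+\sum_s\Bigl(d_s(\boldsymbol p)-\sum_cc\,v_{sc}\Bigr)^2,\qquad F=\sum_{a,b}f(\boldsymbol p_{ab})\,x_ay_b .$$
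Here $\kappa$ is one plus the sum of the absolute values of the coefficients of $\Phi$. The polynomial $P$ has integer coefficients, and $F\ge0$ everywhere.

If $P_0\ge1$, then $P\ge1$. If $P_0=0$, then $\boldsymbol x,\boldsymbol y,\boldsymbol v_s$ are unit vectors, say at $a,b,c_s$. By Lemma 3.1, the minimum of $P$ over the $\boldsymbol z_s$ is
$$\sum_s|T^s_{ab}-c_s|+\sum_s(d_s(\boldsymbol p)-c_s)^2 .$$
This is nonnegative. It vanishes exactly when $c_s=T^s_{ab}$ for all $s$ and $\boldsymbol p=\boldsymbol p_{ab}$. Hence $P$ is a penalty for $\mathcal P$, and $P=0$ implies $F=f(\boldsymbol p)$.

There are $A+(\theta+1)B+\theta K$ auxiliary variables. The stated bound follows from
$$A\le\sqrt{(\theta+1)(\lambda+1)}+1,\qquad(\theta+1)B\le\sqrt{(\theta+1)(\lambda+1)}+\theta+1 .$$
∎

### B.3 Proof of Lemma 3.3

Consider the $\mathbb Q$-vector space spanned by the $\gamma_s$ and the coefficients of $g$. Extend $\gamma_1,\dots,\gamma_r$ to a basis of it, and let $\psi_s$ be the coordinate functional of $\gamma_s$. Obtain $Q_s$ by applying $\psi_s$ to every coefficient of $g$. At a binary point each monomial is $0$ or $1$, so $Q_s(\boldsymbol q)=\psi_s(g(\boldsymbol q))=c_s$. ∎

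### B.4 Proof of Lemma 3.5

For nonempty $Y\subseteq\{0,1\}^J$, let $\eta_Y(d)$ be the dimension of the space of real functions on $Y$ given by polynomials of degree at most $d$. Put $\eta_Y(d)=0$ for $d<0$. For $t>0$, define
$$E_Y(t)\equiv\sum_{d\ge0}\bigl(\eta_Y(d)-\eta_Y(d-1)\bigr)t^d,\qquad \dim_tY\equiv\frac{\ln E_Y(t)}{\ln(1+t)} .$$

We first prove three lemmas. The first is a standard fact about Hilbert functions. The second is a form of a known inequality for monotone events (Grimmett 1999, Theorem 2.38). A *down-set* is a family of sets closed under taking subsets.

**Lemma B.1.** There is a nonempty down-set $\Delta$ of subsets of $\{1,\dots,J\}$ with $E_Y(t)=\sum_{U\in\Delta}t^{|U|}$. In particular, $0\le\dim_tY\le J$.

*Proof.* Order the subsets $U$ by size, and break ties by $\sum_{j\in U}2^j$. Put $U$ in $\Delta$ if the monomial $q^U=\prod_{j\in U}q_j$, as a function on $Y$, is not a linear combination of earlier monomials. Then $\emptyset\in\Delta$, and $\eta_Y(d)$ is the number of members of $\Delta$ of size at most $d$.

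Suppose that $U\notin\Delta$ and $j\notin U$. Multiply the relation expressing $q^U$ by $q_j$. If $U'$ precedes $U$, then $U'\cup\{j\}$ precedes $U\cup\{j\}$. Indeed, the order is preserved when $j\notin U'$, and the first set is smaller when $j\in U'$. Thus $U\cup\{j\}\notin\Delta$, so $\Delta$ is a down-set. Finally, $1\le E_Y(t)\le(1+t)^J$. ∎

**Lemma B.2.** The function $t\mapsto\dim_tY$ is nonincreasing.

*Proof.* Let $0<t\le t'$, and write $1+t'=(1+t)^\gamma$ with $\gamma\ge1$. It suffices to show $E(t')\le E(t)^\gamma$ for the polynomial $E(t)=\sum_{U\in\Delta}t^{|U|}$ of any down-set $\Delta$, possibly empty.

We use induction on $J$. For $J=0$, the polynomial is the constant $0$ or $1$. Otherwise write $E=E_0+tE_1$, where $E_0$ belongs to the down-set $\{U\in\Delta:J\notin U\}$ and $E_1$ to the down-set $\{U\setminus\{J\}:J\in U\in\Delta\}$. The second is contained in the first, so $a\equiv E_0(t)\ge b\equiv E_1(t)\ge0$. By induction,
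$$E(t')\le a^\gamma+t'b^\gamma=a^\gamma+(b+tb)^\gamma-b^\gamma\le(a+tb)^\gamma=E(t)^\gamma .$$
The last inequality holds because $(x+tb)^\gamma-x^\gamma$ is nondecreasing in $x\ge0$. ∎

**Lemma B.3.** Let $Y_0,\dots,Y_\nu$ be a partition of $Y$ into nonempty sets. Suppose that the indicators of $Y_1,\dots,Y_\nu$ agree on $Y$ with quadratic polynomials. Then for $0<t\le1$,
$$\dim_tY\ge\min_{0\le a\le\nu}\dim_tY_a+\frac{\ln(1+\nu t^2)}{\ln(1+t)} .$$

*Proof.* Consider the restriction to $Y_0$ of the functions of degree at most $d$ on $Y$. Its image has dimension $\eta_{Y_0}(d)$. For each $a\ge1$, its kernel contains the products of the indicator of $Y_a$ with all polynomials of degree at most $d-2$. These products form a space of dimension $\eta_{Y_a}(d-2)$, and the spaces for different $a$ have disjoint supports. Hence
$$\eta_Y(d)\ge\eta_{Y_0}(d)+\sum_{a\ge1}\eta_{Y_a}(d-2).$$
For $0<t<1$, we have $E_Y(t)=(1-t)\sum_d\eta_Y(d)t^d$. Multiplying the inequality by $(1-t)t^d$ and summing over $d$ gives
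$$E_Y(t)\ge E_{Y_0}(t)+t^2\sum_{a\ge1}E_{Y_a}(t)\ge(1+\nu t^2)\min_aE_{Y_a}(t).$$
This extends to $t=1$ by continuity. Taking logarithms finishes the proof. ∎

Now put $t_s=\min\{1,2/\sqrt{\nu_s}\}$, so that $t_1\le\dots\le t_r$. We claim that
$$\frac{\ln(1+\nu_st_s^2)}{\ln(1+t_s)}\ge\frac45\sqrt{\nu_s}. \tag{3}$$
For $\nu_s\ge4$, the left side is at least $(\ln5)/t_s=\frac{\ln5}2\sqrt{\nu_s}$, and $\frac{\ln 5}2>0.804$. For $\nu_s\in\{1,2,3\}$, it equals $\log_2(1+\nu_s)$, and (3) is checked directly.

We show by induction on $r\ge1$ that a set $Y$ splitting along $(\nu_1,\dots,\nu_r)$ satisfies
$$\dim_{t_1}Y\ge\frac45\sum_s\sqrt{\nu_s}.$$
Lemma B.3 and (3) give $\dim_{t_1}Y\ge\min_a\dim_{t_1}Y_a+\frac45\sqrt{\nu_1}$. If $r=1$, the minimum is nonnegative. If $r\ge2$, then $\dim_{t_1}Y_a\ge\dim_{t_2}Y_a$ by Lemma B.2, and the induction hypothesis applies to each $Y_a$. Since $J\ge\dim_{t_1}Y$, Lemma 3.5 follows. ∎

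### B.5 Proof of Theorem 3.6

Subtract a constant so that $f_i(0)=0$ for all $i$. Discard the tables with $\lambda_i=0$, and order the rest by nonincreasing $\lambda_i$. For each tuple $\boldsymbol j=(j_1,j_2,\dots)$, choose a binary point $\boldsymbol q_{\boldsymbol j}$ at which the polynomial equals $\sum_if_i(j_i)$.

By Lemma 3.3, for each $i$ and $a\ge1$ there is a quadratic polynomial $Q_{ia}$ such that $Q_{ia}(\boldsymbol q_{\boldsymbol j})$ is $1$ if $j_i=a$ and $0$ otherwise. In particular, the chosen points are distinct. Partitioning them by $j_1$, then by $j_2$, and so on shows that they split along $(\lambda_1,\lambda_2,\dots)$. Lemma 3.5 gives the bound. ∎

### B.6 Proof of Lemma 4.1

We use the following result of Waksman (1968). For $M$ a power of two, there is an explicit network of $O(M\log M)$ two-by-two switches that realizes every permutation of $M$ inputs. Every setting of the switches realizes some permutation.

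We describe a Boolean circuit whose inputs are the lists and a witness. The witness consists of $\ell$-bit integers $\rho_i$ and $\rho_{is}$, for $1\le i\le n$ and $1\le s\le m$, and a setting of the switches. The circuit forms the records $(i,\rho_i)$ and $(w_{is},\rho_{is})$. It pads them with records $(0,0)$ up to a power of two $M<2(m+1)n$ and routes them through the network. It accepts if all of the following hold:

1. $\rho_{is}<\rho_i$ for all $i$ and $s$.
2. The first components of the output records are nondecreasing.
3. Adjacent output records with equal first components have equal second components.

Suppose that the circuit accepts. By tests 2 and 3, any two records with the same first component are equal. If $X_j$ is a parent of $X_i$, then $w_{is}=j$ for some $s$, and so $\rho_j=\rho_{is}<\rho_i$. Thus the graph is acyclic.

Conversely, suppose that the graph is acyclic. Choose ranks $\rho_i\in\{1,\dots,n\}$ that increase along edges. Put $\rho_0=0$ and $\rho_{is}=\rho_{w_{is}}$, and set the switches so that the records are sorted. All three tests pass.

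Each switch and each comparison takes $O(\ell)$ AND and NOT gates. The numbers of gates and witness bits are therefore $O(\ell M\log M)=O(mn\log^2n)$.

Give each gate a variable. Let $C$ be the sum of the following nonnegative terms:

- $ab-2ac-2bc+3c$ for each gate $c=ab$ (Rosenberg 1975);
- $(1-a-c)^2$ for each gate $c=1-a$;
- $1-c$ for the output gate $c$.

Then $C=0$ exactly when the gate variables describe an accepting computation. ∎

### B.7 Proof of Theorem 4.2

Suppose that $C+\sum_iP_i=0$. By Theorem 3.2, each list encodes a candidate $\Pi_i$, and $F_i=\delta_0-\sigma_i(\Pi_i)$. By Lemma 4.1, the encoded graph $\mathcal G$ is acyclic. Hence $\mathcal G\in\mathcal D$ and $H=f_{\mathrm{BN}}(\mathcal G)\le0$. Every $\mathcal G\in\mathcal D$ arises from such a state, because the penalties have disjoint auxiliary variables.

At every other state, the total penalty is at least $1$ and all $F_i\ge0$. There $H\ge\delta-n\delta_0>0$. These states are decoded as the empty graph, whose value is $0$, so they do not affect any minimum in Definition 2.1. They are also not minimizers of $H$.

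The variables are the $mn\ell$ list bits and the auxiliary variables of Theorem 3.2 and Lemma 4.1. Adding their numbers gives the bound. All coefficients are given by the explicit formulas above, which yields the running time. ∎

### B.8 Proof of Theorem 4.3

**Part (a).** For each $\mathcal G\in\mathcal D$, choose a binary point $\boldsymbol q_{\mathcal G}$ at which the polynomial equals $f_{\mathrm{BN}}(\mathcal G)$. Apply Lemma 3.3 to the negated gains. For each $i$ and $W\in\mathcal F_i$, it gives a quadratic polynomial $Q_{i,W}$ whose value at $\boldsymbol q_{\mathcal G}$ is $1$ if $\Pi_i=W$ and $0$ otherwise. In particular, the points $\boldsymbol q_{\mathcal G}$ are distinct.

Number the vertices so that $\lambda_1\ge\dots\ge\lambda_n$, and put $\lambda_i=0$ for $i>n$. Define the nonincreasing sequence
$$\nu_s=\sum_{1\le j\le m}\lambda_{2m(s-1)+j},$$
and let $r$ be the number of its nonzero terms.

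We build DAGs in $r$ rounds, starting from the empty graph with no vertex blocked. Each round will block at most $2m$ vertices. In round $s$, let $R$ consist of the first $m$ unblocked vertices, or of all unblocked vertices if fewer remain. At most $2m(s-1)$ vertices are blocked. So whenever $2m(s-1)+j\le n$, the $j$-th unblocked vertex exists and has index at most $2m(s-1)+j$. It follows that $\sum_{X_i\in R}\lambda_i\ge\nu_s$.

Depending on the previous rounds, fix $\nu_s$ pairs $(i,W)$ with $X_i\in R$ and $W\in\mathcal F_i$. The round has $\nu_s+1$ options:

- add no edge, and block $R$; or
- for one of the fixed pairs $(i,W)$, set $\Pi_i=W$ and block $R\cup W$.

An unblocked vertex has neither parents nor children. Giving it parents therefore creates no cycle, and every run ends in a graph of $\mathcal D$.

The vertices of $R$ have no parents before round $s$ and receive none after it. Hence, among the runs that share their first $s-1$ rounds, a run takes the option $(i,W)$ in round $s$ exactly when its final graph $\mathcal G$ has $Q_{i,W}(\boldsymbol q_{\mathcal G})=1$. Distinct runs thus give distinct points, and these points split along $(\nu_1,\dots,\nu_r)$.

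By the Cauchy–Schwarz inequality and the ordering of the $\lambda_i$,
$$\sqrt{\nu_s}\ge\frac1{\sqrt m}\sum_{j=1}^{m}\sqrt{\lambda_{2m(s-1)+j}}\ge\frac1{2\sqrt m}\sum_{j=1}^{2m}\sqrt{\lambda_{2m(s-1)+j}} .$$
Summing over $s$ and applying Lemma 3.5 gives $J\ge\frac45\cdot\frac{\Lambda}{2\sqrt m}$.

**Part (b).** For a vertex set $\mathcal B$, let $\lambda_i^{\mathcal B}$ be the number of members of $\mathcal F_i$ that are disjoint from $\mathcal B$. Call a pair $(i,W)$ *retained* if $X_i\in\mathcal B$, $W\in\mathcal F_i$, and $W\cap\mathcal B=\emptyset$.

Give each vertex in $\mathcal B$ either the empty set or one of its retained parent sets, and give the other vertices no parents. All edges then enter $\mathcal B$ from outside, so every such choice lies in $\mathcal D$.

By (2), the gain of a retained pair is
$$\sigma_i(W)=h(W\cup\{X_i\})-h(W)-h(\{X_i\}).$$
The set $W\cup\{X_i\}$ has at least two elements and meets $\mathcal B$ exactly in $X_i$. It therefore determines the pair, and it equals neither a retained parent set nor a singleton. So $h(W\cup\{X_i\})$ occurs in exactly one retained gain, and the retained gains are generic. Theorem 3.6 gives
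$$J\ge\frac45\sum_{X_i\in\mathcal B}\sqrt{\lambda_i^{\mathcal B}}\qquad\text{for every }\mathcal B .$$

Now put each vertex in $\mathcal B$ independently with probability $1/(m+1)$. The count $\lambda_i^{\mathcal B}$ is independent of the event $X_i\in\mathcal B$. Its mean is at least $(1-\frac1{m+1})^m\lambda_i\ge\lambda_i/e$. Also $\sqrt{\lambda_i^{\mathcal B}}\ge\lambda_i^{\mathcal B}/\sqrt{\lambda_i}$ when $\lambda_i>0$. Taking expectations gives
$$J\ge\frac{4\Lambda}{5e(m+1)}\ge\frac{\Lambda}{4(m+1)} .$$
∎

### B.9 Proof of Theorem 4.4

We have $\sum_i\sqrt{\lambda_i+1}\le\Lambda+n$ and $2^\ell\le2n$. In Theorem 4.2, the choice $k=\lceil\varepsilon\ell\rceil$ gives $\theta\le\lceil m/\varepsilon\rceil$ and $2^k\le4n^\varepsilon$, which proves the first bound. The choice $k=1$ gives $\theta=m\ell$, which proves the second.

For fixed $m$ and $\varepsilon$, the first bound is $O(\Lambda+n^{1+\varepsilon})$. Theorem 4.3 supplies the matching lower bound. ∎

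### B.10 Proof of Proposition 4.5

Let $N$ be the sample size, and let $N(x_V)$ count the samples whose restriction to the vertex set $V$ is $x_V$. The BDeu score satisfies (2) with $h(V)=h_0(V)-h_0(\emptyset)$, where
$$\exp h_0(V)=\prod_{x_V}\frac{\Gamma(N(x_V)+2^{-|V|})}{\Gamma(2^{-|V|})}=2^{-|V|N}\prod_{x_V}\ \prod_{0\le j<N(x_V)}\bigl(2^{|V|}j+1\bigr). \tag{4}$$

For a distribution $\pi$ on $\{0,1\}^n$, put $\tau_V=2^{|V|}\max_{x_V}\pi(x_V)$. Almost every $\pi$ has three properties:

- it has full support;
- no two variables are conditionally independent given any set of other variables;
- the numbers $\tau_V$ are pairwise distinct.

Indeed, each possible failure forces one of finitely many nontrivial polynomial equations on the simplex. Fix such a $\pi$. Almost surely, $N(x_V)/N\to\pi(x_V)$ for all $V$ and $x_V$.

By Stirling's formula, $N^{-1}\log S_i(W)$ tends to minus the conditional entropy of $X_i$ given $W$. This entropy strictly decreases when $W$ grows. Hence all sets of at most $m$ other vertices are candidates for large $N$.

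The largest of the factors $2^{|V|}j+1$ in (4) is $(\tau_V+o(1))N$. Choose $0<a_V<b_V<\tau_V$ so that $a_V$ exceeds every $\tau_{V'}$ smaller than $\tau_V$. By the prime number theorem for arithmetic progressions, for all large $N$ the interval $(a_VN,b_VN)$ contains a prime $p_V\equiv1\pmod{2^n}$.

This odd prime is one of the factors in (4) for $V$. It is larger than every factor for any $V'$ with $\tau_{V'}<\tau_V$. The $p_V$-adic valuation of $\exp h_0(V)$ is therefore positive, while that of $\exp h_0(V')$ is zero for all such $V'$.

Suppose that $\sum_Vc_Vh_0(V)=0$ with integers $c_V$, not all zero. Among the sets with $c_V\ne0$, take the one with the largest $\tau_V$. The product $\prod_{V'}(\exp h_0(V'))^{c_{V'}}$ equals $1$ but has nonzero $p_V$-adic valuation, a contradiction. So the numbers $h_0(V)$ are generic, and so are the numbers $h(V)$ with $V\ne\emptyset$.

For fixed $m$, we now have $\Lambda=\Theta(n^{1+m/2})$. Theorem 4.3(b) gives the lower bound on $J^*$, and Theorem 4.4 with $\varepsilon=1/2$ gives the upper bound. ∎

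### B.11 Proof of Proposition 5.1

If a set of size $m$ is the union of at most two subsets, then one of them has at least $c$ elements. A set with at least $c$ elements lies in at most $n^{m-c}$ sets of size $m$. The complete family therefore needs
$$\mu_i\ge\binom{n-1}{m}\Big/n^{m-c}=\Omega(n^c).$$
In a packing family, a set with at least $c$ elements lies in at most one candidate, so $\mu_i\ge\lambda_i$.

A set of size $m$ shares at least $c$ elements with at most $\binom mc n^{m-c}$ sets of size $m$. Greedy selection thus gives each vertex a packing with $\Omega(n^c)$ members. Every packing has at most $\binom nc$ members.

Finally, give the empty set local score $0$, give the members of the packings generic positive scores, and give all other sets score $-1$. The nonempty candidates are then exactly the members of the packings. ∎
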